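# Reliable Rules from Shallow Miners: On Noisy Data, the Needed Data Size Is Set by the Logarithm of the Work

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a data set of $n$-dimensional Boolean vectors labeled true or false. A conjunction of literals is a good rule if it covers at least a fraction $a_1$ of the true examples and at most a fraction $a_0<a_1$ of the false ones. A good rule is deceptive if, in the data domain, it is no more likely in a true example than in a false one. A fixed conjunction is deceptive with probability at most $e^{-H}$, where $H$ is an explicit multiple of the data size. We determine how large $H$ must be to keep a shallow algorithm from *finding* a deceptive rule.

The algorithm performs $T=n^\gamma$ operations, for a constant $\gamma\ge1$. Each operation is a maximum or an arbitrary function of two earlier values. The arbitrary functions are nested to depth $d$, where $k(k+d\ln\ln n)=o(\ln n)$ for $k=\lceil\log_2(2/a_1)\rceil$. The domain is arbitrary, except that its attributes carry independent noise of constant rate, and the two classes have comparable sizes. We prove, with no complexity assumption, that $H\ge(\gamma+O(\ln2\gamma))\ln n$ suffices. The implied constant does not depend on $a_1$, $a_0$ or the length of the rule.

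For $a_1\le2^{-\gamma}$, random data show that this bound is tight up to a factor tending to 1 as $\gamma$ grows. In such data, deceptive rules continue to *exist* until $H$ has order $\ln(1/a_1)\ln n$.

**Keywords:** frequent/infrequent patterns, deceptive rules, multiple testing, bounded-depth computation, probabilistic analysis.

## 1 Introduction

Let $X=X_1\cup X_0$ consist of $m_1$ true and $m_0$ false examples from $\{0,1\}^n$, and let $m=m_1+m_0$. A *pattern* $r=(J,b)$ prescribes the values $b$ of the variables in $J$, and its *size* is $|J|$. For a label $\omega\in\{0,1\}$, let $f(r,X_\omega)$ be the fraction of $X_\omega$ that agrees with $r$. Let $c_\omega(r)$ be the probability that a new example with label $\omega$ does so. Given $0\le a_0<a_1\le1$, we call $r$ a *good rule* if $f(r,X_1)\ge a_1$ and $f(r,X_0)\le a_0$. A good rule is *deceptive* if $c_1(r)\le c_0(r)$.

Haraguchi and Yagiura [10] asked how many examples are needed before the good rules extracted from $X$ can be trusted. They proposed the size at which a random data set no longer contains a good rule (see also [11]). It is convenient to measure the data size by

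$$H=m_1a_1\ln\frac{a_1}{\bar a}+m_0a_0\ln\frac{a_0}{\bar a},\qquad \bar a=\frac{m_1a_1+m_0a_0}{m},\tag{1}$$

with $0\ln0=0$. For a given class ratio and given $a_1,a_0$, this is proportional to $m$. One fixed pattern is deceptive with probability at most $e^{-H}$. Since there are $n^{\Theta(\log(2/a_1))}$ candidates, the union bound asks for $H$ of order $\ln(2/a_1)\ln n$.

A deceptive rule does no harm, however, unless someone finds it. When $a_1$ is small, no one can examine all the candidates. An algorithm that tests $T$ patterns fixed in advance is safe once $H$ is somewhat larger than $\ln T$. Real algorithms choose what to examine by looking at the data, so this argument does not apply to them.

In this paper we show that its conclusion nevertheless holds for a large class of algorithms, which we call *shallow miners*. A miner performs $T\le n^\gamma$ operations on columns of the data, in $d$ rounds of arbitrary pairwise computation and selection of maxima. It is shallow for size $k$ if $k(k+d\ln\ln n)=o(\ln n)$. It sees all the data, and it may search for deceptive rules on purpose. The domain may be any pair of distributions observed through independent attribute noise of constant rate. The following statements hold with high probability.

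* For constant $\gamma$, every pattern of size at most $k$ reported by a miner that is shallow for size $k$ satisfies
$$|f(r,X_\omega)-c_\omega(r)|=O\left(\sqrt{\frac{c_\omega(r)\,\gamma\ln n}{m_\omega}}+\frac{\gamma\ln n}{m_\omega}\right).$$
The constant depends only on the noise rate (Theorem 3). The union bound has $k$ in place of $\gamma$.

* Suppose also that the classes have comparable sizes, and take $k=\lceil\log_2(2/a_1)\rceil$. The miner reports no deceptive rule of any size once $H\ge(\gamma+O(\ln2\gamma))\ln n$ (Theorem 4).

* Conversely, let $1\le\gamma\le\log_2(1/a_1)=o(\sqrt{\ln n})$, again with comparable classes. On random data with a suitable attribute bias, a shallow miner with $n^\gamma$ operations finds a deceptive rule when $H$ is slightly below $(1-a_1)\gamma\ln n$ (Theorem 5).

In this range the needed data size is therefore given by $H\approx\ln T$, up to a factor tending to 1 as $\gamma$ grows. For example, if $m_1=m_0$ and $a_0=0$, a rule should cover about $\log_2T$ true examples. Random data contain deceptive rules at sizes about $\log_2(1/a_1)/\gamma$ times larger, but a shallow miner cannot find them.

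Earlier guarantees in pattern mining control a whole family of patterns, through multiple testing corrections [19, 23], Poisson approximation [13] or VC dimension [15]. For the leaves of regression trees, Wager and Walther [21] proved a uniform bound containing a similar product of two logarithms, together with a matching lower bound. A guarantee that covers all patterns cannot hold at a size where deceptive rules exist. Other approaches withhold data from the algorithm [23], or bound the information that its output carries about the data [5, 18]. Our miners see everything, and a single reported pattern may carry about $k\log_2n$ bits.

Our proof uses ideas from circuit complexity. Lemma 3 adapts Rossman's method of following the planted inputs on which each gate depends [16], together with the hereditary smallness condition of his pathsets [17]. Amano [2] extended the method to hypercliques. Nearly optimal constant-depth lower bounds are now known for the worst-case $k$-orthogonal vectors problem, which asks for a pattern covering no example [3, 4]. The overlap gap method gives depth lower bounds for other random optimization problems [6].

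Our question differs from these in that the budget is given, the patterns may be much longer than exhaustive search allows, and solutions are abundant. We ask for the strongest rule within reach, including the leading constant. The main new step (Lemmas 4 and 5) bounds what a miner gains by joining two partial patterns, with a loss that does not grow with their sizes.

## 2 Probabilistic Analyses

### 2.1 Preliminaries

All asymptotic notation refers to $n\to\infty$, and *with high probability* means with probability $1-n^{-\Omega(1)}$. Parameters may depend on $n$ unless they are called constants. We write $[k]=\{1,\dots,k\}$.

**Assumption 1** *A constant $p\in[1/2,1)$ and numbers $m_1,m_0\ge1$ with $m\le2^n$ are given. The examples are independent, and one with label $\omega$ is produced in two steps.*

**Step 1:** *A hidden vector $h\in[1-p,p]^n$ is drawn from an arbitrary distribution, which may depend on $\omega$.*

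**Step 2:** *Independently for each $j$, the variable $x_j$ is set to 1 with probability $h_j$.*

The uniform domain is the case $p=1/2$. Any domain satisfies the assumption after each attribute is flipped independently with probability $1-p$.

List the true examples first, and let $Y_j\in\{0,1\}^m$ be the column of variable $j$. A *miner* is a sequence of *nodes*: the inputs $Y_1,\dots,Y_n$, followed by $T$ operations. The values of nodes are nonnegative integers of unlimited length, so they can encode any finite objects. Each operation has two earlier nodes as arguments. It is either their *maximum* or a *general operation*, that is, an arbitrary function of them.

We call $T$ the *size* of the miner. It has *depth* $d\ge1$ if every path contains at most $d$ general operations. Some operations are marked as outputs, and the patterns they encode are *reported*.

**Assumption 2** (shallowness for size $k$) *We have $T\le n^\gamma$ for a constant $\gamma\ge1$, and $k(k+d\ln\ln n)=o(\ln n)$.*

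For fixed $k$ this allows depth $o(\ln n/\ln\ln n)$. The model includes the following algorithms.

* Greedy growth of a rule with $k$ literals, under any score of the rule and its columns, takes size $O(kn)$ and depth $O(k)$. A greedy decision tree of height $k$ takes size $O(2^kn)$ and depth $O(k)$.
* A circuit of AND, OR and NOT gates with unbounded fan-in is a miner whose size and depth are linear in its number of wires and its depth.
* A priority concurrent-write PRAM with polynomially many processors and $d\le n$ rounds is a miner of polynomial size and depth $O(d)$. To simulate a read, compare its address with every input cell and earlier write, and select the latest match of highest priority by maxima.

Our estimates are uniform over miners of given size and depth. They therefore cover randomized miners as well.

Fix a constant $\Lambda\ge2$. The results that involve $H$ also require

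$$m_1,m_0\ge m/\Lambda.\tag{2}$$

Put $\xi_\omega=a_\omega/\bar a-1$. Then $m_1\xi_1+m_0\xi_0=0$, and (2) gives $-1\le\xi_0<0<\xi_1\le\Lambda-1$. For a pattern $r$, write $N^\omega=m_\omega f(r,X_\omega)$ and $\nu^\omega=m_\omega c_\omega(r)$.

**Lemma 1** *Every deceptive rule satisfies*

$$\sum_\omega\bigl(N^\omega\ln(1+\xi_\omega)-\xi_\omega\nu^\omega\bigr)\ge H,\tag{3}$$

*and a fixed pattern is deceptive with probability at most $e^{-H}$. Under (2),*

$$\frac{\bar a}{2\Lambda}\sum_\omega m_\omega\xi_\omega^2\le H\le a_1m_1\ln\Lambda.\tag{4}$$

**Proof.** For a good rule, the logarithmic terms of (3) sum to at least $H$. The other terms sum to $m_1\xi_1(c_0(r)-c_1(r))$, which is nonnegative for a deceptive rule. For a fixed pattern, $N^0$ and $N^1$ are independent binomial variables with $\mathbb E(1+\xi_\omega)^{N^\omega}\le e^{\xi_\omega\nu^\omega}$. Markov's inequality gives the probability bound.

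For the lower bound in (4), write $H=\bar a\sum_\omega m_\omega((1+\xi_\omega)\ln(1+\xi_\omega)-\xi_\omega)$, and use $s\ln s-s+1\ge(s-1)^2/(2\Lambda)$ on $[0,\Lambda]$. The upper bound follows from $a_0\le\bar a$ and $a_1\le\Lambda\bar a$. $\square$

### 2.2 Known Bounds and a Correlation Inequality

We use two standard results.

**Theorem 1 (Bernstein)** *Let $N$ be a sum of independent variables in $[0,\lambda]$, and let $\nu=\mathbb EN$. For $u>0$,*
$$\Pr\bigl(|N-\nu|>\sqrt{2\nu\lambda u}+\lambda u\bigr)\le2e^{-u}.$$

A *$q$-restriction* leaves each Boolean variable free with probability $q$ and otherwise fixes it uniformly at random, independently of the other variables.

**Theorem 2 (Håstad [12]; see [20, Lemma 1])** *Consider an ordered list of conjunctions, each with at most $u$ literals, and let $q<1/9$. After a $q$-restriction, except with probability $(9qu)^s$, a decision tree of height at most $s$ finds the first satisfied conjunction or establishes that there is none.*

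The cited lemma bounds the height of the canonical decision tree, which halts at the first satisfied conjunction. This gives the form stated above.

The next lemma is a two-function hypercontractive inequality of the kind studied by Ahlswede and Gács [1].

**Lemma 2** *Let $u_x,v_x$, for $x$ in a finite set, be independent Bernoulli variables with means $q_x,q'_x\in(0,1)$. Let $\theta,\theta'\in(0,1)$ satisfy $\theta\ln(1/q_x)\ge2\Lambda$ and $\theta'\ln(1/q'_x)\ge2\Lambda$ for all $x$. Suppose that $|\eta_x|\le\Lambda$ and that each factor of the product below is always nonnegative. Then, for all $F,F'\ge0$,*
$$\mathbb E\Bigl[F(u)F'(v)\prod_x\bigl(1+\eta_x(u_x-q_x)(v_x-q'_x)\bigr)\Bigr]\le\|F\|_{1/(1-\theta)}\,\|F'\|_{1/(1-\theta')}.$$

**Proof.** Let $D(s\|q)$ be the relative entropy between Bernoulli distributions. We need a weak form of the refined Pinsker inequality [14]:

$$D(s\|q)\ge\tfrac14(s-q)^2\ln(1/q).\tag{5}$$

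If $\ln(1/q)\le8$, this follows from Pinsker's inequality. If $s\le\sqrt q$, bounding the second derivative gives $D(s\|q)\ge(s-q)^2/(2\sqrt q)$, which suffices. In the remaining case, $D(s\|q)\ge s\ln(s/q)-s\ge\frac s4\ln(1/q)$.

Consider first a single coordinate. We may assume $\mathbb EF=\mathbb EF'=1$. Put $s=\mathbb E[Fu]$ and $s'=\mathbb E[F'v]$. By (5), the left side equals
$$1+\eta(s-q)(s'-q')\le\exp\Bigl(\tfrac\Lambda2(s-q)^2+\tfrac\Lambda2(s'-q')^2\Bigr)\le e^{\theta D(s\|q)}e^{\theta'D(s'\|q')}.$$
Jensen's inequality for the distribution with density $F$ gives
$$\|F\|_{1/(1-\theta)}=\bigl(\mathbb E[F\cdot F^{\theta/(1-\theta)}]\bigr)^{1-\theta}\ge e^{\theta\,\mathbb E[F\ln F]}=e^{\theta D(s\|q)},$$
and likewise for $F'$.

For several coordinates, apply this bound to the last one while fixing the others. This is allowed because the other factors are nonnegative. Then apply induction to the two partial norms. $\square$

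### 2.3 The Columns on Which a Miner Depends

We first reduce to a single output. Fix a miner satisfying Assumption 2 for size $k$, and a vector $b\in\{0,1\}^k$. Fix also a property of patterns that is determined by the pattern and its columns. Since the domain is fixed, being deceptive is such a property.

We extend the miner to a *selector*. If some reported pattern of size $k$ with values $b$ has the property, the selector returns one such pattern in the form
$$z^*=\bigl((j_1,Y_{j_1}),\dots,(j_k,Y_{j_k})\bigr).$$
Otherwise it returns 0. To construct it, treat each output as follows. Fetch each of its $k$ columns by $n$ general operations followed by maxima, combine the columns along a balanced tree, and test the property. Finally take the maximum over all outputs.

With $\Gamma=\gamma+2$, the selector has at most $n^\Gamma$ nodes. Its depth is $d+O(\log2k)$, which still satisfies the depth condition of Assumption 2. We denote this depth by $d$ again.

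Throughout this subsection we assume $m\ge\ln n$ and condition on the hidden vectors. The entries of $Y=(Y_1,\dots,Y_n)$ are then independent. All bounds are uniform in the hidden vectors.

An *item* is a pair $(j,y)\in[n]\times\{0,1\}^m$, and we give it measure $\Pr(Y_j=y)$. The total measure is $n$. For $A\subseteq[k]$, tuples $z_A=(z_i)_{i\in A}$ of items carry the product measure. A tuple is *proper* if its indices are distinct. For a set of tuples $z_A$ and for $C\subseteq A$, the *section* at $z_C$ consists of the tuples $z_{A\setminus C}$ that complete $z_C$ to a member of the set.

Let $G$ be a data matrix and $z_A$ a proper tuple. For $S\subseteq A$, let $G[z_S]$ be obtained by writing the items of $z_S$ into their columns. A node $g$ then defines a function $S\mapsto g(G[z_S])$ on the subsets of $A$. Let $\operatorname{Dep}(g,G,z_A)\subseteq A$ be the set of positions on which this function depends, and put
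$$\mathcal A(g,A,G)=\{z_A\text{ proper}:\operatorname{Dep}(g,G,z_A)=A\}.$$
Two facts follow directly from the definition.

* **(D1)** The Dep set of an input has at most one element. That of an operation is contained in the union of those of its arguments.
* **(D2)** If $\operatorname{Dep}(g,G,z_{[k]})=A$, then $z_A\in\mathcal A(g,A,G)$.

**Lemma 3** *There is $L=n^{o(1)}$ with the following property. Let $G$ be distributed as $Y$, and fix $g$, sets $C\subseteq A\subseteq[k]$, and $z_C$. The section of $\mathcal A(g,A,G)$ at $z_C$ has measure greater than $L$ with probability at most $n^{-k-\Gamma-2}$.*

**Proof.** We may assume that $z_C$ is proper. Put
$$s=k+\lceil(3k+2\Gamma+2)\log_2n\rceil,\qquad q=(36s)^{-(d+1)},\qquad L_0=(k4^ks)^k,$$
and $L=(L_0+1)q^{-k}+1$. Then $\ln L=O(k^2+kd\ln\ln n)=o(\ln n)$.

Let $G'$ be an independent copy of $G$. For $\zeta\in\{0,1\}^n$, let $G^\zeta$ take column $j$ from $G'$ if $\zeta_j=1$, and from $G$ otherwise. Define
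$$F(\zeta)=\bigl(g(G^\zeta[z_S])\bigr)_{S\subseteq C}.$$
Let $Z(\zeta)$ count the ordered tuples $I$ of $|A\setminus C|$ distinct indices such that $F$, on the subcube through $\zeta$ spanned by $I$, depends on every variable of $I$. Then $Z\le n^k$, and the measure of the section is at most $\mathbb E_{G'}Z(0)$.

Fix $G$ and $G'$. The function $F$ is computed by at most $2^k$ copies of the selector, and each of their inputs depends on at most one bit of $\zeta$. Define the *level* of a node as the largest number of general operations on a path ending at it. We apply $d+1$ successive $1/(36s)$-restrictions, one for each level $0,\dots,d$.

Suppose that all nodes of lower levels have decision trees of height at most $s$. A node of the current level is then a maximum of decision trees of height at most $2s$. List all their leaves in decreasing order of value. The first satisfied leaf gives the value of the node. By Theorem 2, the next restriction reduces the node to height at most $s$, except with probability $2^{-s}$. Hence, after a $q$-restriction, $F$ has a decision tree of height at most $2^ks$, except with probability $\varepsilon_0=2^kn^\Gamma2^{-s}$.

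Generate this restriction from a uniform $\zeta$ and an independent set $R$ of free variables. Suppose that the tree exists, and let $I\subseteq R$ be counted by $Z(\zeta)$. For every $I'\subsetneq I$, the tree queries a variable of $I\setminus I'$ at some point of the subcube through $\zeta$ spanned by $I'$. Otherwise $F$ would not depend on $I\setminus I'$ on the larger subcube. Thus $I$ can be built one element at a time, with at most $2^k\cdot2^ks$ choices at each step. Allowing for order, at most $L_0$ counted tuples lie in $R$. Averaging over $R$ gives
$$q^kZ(\zeta)\le L_0+n^k\Pr_R(\text{no such tree}\mid\zeta).$$
By Markov's inequality, $\Pr(Z(\zeta)>L-1)\le n^k\varepsilon_0$.

Exchanging corresponding columns of $G$ and $G'$ preserves their joint distribution. So the same bound holds for $Z(0)$, with probability taken over $G$ and $G'$. By Markov's inequality again, $\Pr_{G'}(Z(0)>L-1)\le n^{-k}$ except for a set of $G$ of probability at most $n^{2k}\varepsilon_0\le n^{-k-\Gamma-2}$. Outside this set, $\mathbb E_{G'}Z(0)\le L$. $\square$

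Delete from $\mathcal A(g,A,G)$ every tuple $z_A$ for which the section at some $z_C$ has measure greater than $L$. Call the remaining set $\mathcal T(g,A,G)$. All its sections have measure at most $L$. Taking $C=\emptyset$, so does the set itself.

We now apply this to the selector's answer. Let $Y'$ be an independent copy of $Y$. When the answer $z^*$ is nonzero, obtain $G^*$ from $Y$ by replacing the $k$ selected columns with those of $Y'$. Then $G^*[z^*]=Y$. For every function $\Phi\ge0$,

$$\mathbb E\bigl[\Phi(G^*,z^*)\mathbf 1_{z^*\ne0}\bigr]\le\mathbb E_G\int\Phi(G,z)\,dz.\tag{6}$$

Indeed, we may bound the contribution of the selected index tuple by the sum over all proper index tuples. For a fixed tuple, the resampled matrix is distributed as $Y$ and is independent of the removed columns.

Let $\mathcal E$ be the event that the following three conditions hold:

* $z^*\ne0$;
* the final node has $\operatorname{Dep}(\cdot,G^*,z^*)=[k]$;
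* every node $g$ satisfies $z^*_A\in\mathcal T(g,A,G^*)$, where $A=\operatorname{Dep}(g,G^*,z^*)$.

A selector only returns actual columns of its input. Hence the second condition holds whenever $Y'_{j_i}\ne Y_{j_i}$ for all $i$. By (D2), Lemma 3 and (6),

$$\Pr(z^*\ne0\text{ and }\mathcal E\text{ fails})\le kp^m+n^\Gamma3^kn^k\cdot n^{-k-\Gamma-2}=n^{-\Omega(1)}.\tag{7}$$

For a tuple $z=((j_i,y_i))_{i\in[k]}$, an example $x$ and $S\subseteq[k]$, define
$$\chi_S(x)=\prod_{i\in S}\mathbf 1[y_i(x)=b_i],\qquad \pi_S(x)=\prod_{i\in S}\Pr(Y_{j_i}(x)=b_i).$$
Thus $\pi_S(x)\le p^{|S|}$, and $\pi_S$ depends on $z$ only through its indices. Fix a constant integer

$$w\ge4\Lambda/\ln(1/p).\tag{8}$$

This implies $\Lambda p^w\le1/2$. A *split* of $S$ is a pair of disjoint subsets $P,Q\subseteq S$, each of size at least $w$. For a split, put
$$\psi(x)=\chi_{S\setminus(P\cup Q)}(x)\,\bigl(\chi_P(x)-\pi_P(x)\bigr)\bigl(\chi_Q(x)-\pi_Q(x)\bigr).$$
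Since $-p^w\le\psi(x)<1$, we have $1+\eta\psi(x)>0$ for all $\eta\in[-1,\Lambda]$.

The next lemma says that every large part of the selected pattern has a split whose two sides are only weakly correlated.

**Lemma 4** *For every $S\subseteq[k]$ with $|S|\ge2w$, one can define a random split of $S$ on $\mathcal E$ such that, for every fixed $\eta\in[-1,\Lambda]^m$,*
$$\mathbb E\Bigl[\mathbf 1_{\mathcal E}\prod_x\bigl(1+\eta_x\psi(x)\bigr)\Bigr]\le n^{\Gamma+3w-2+o(1)}.$$
*Here $\psi$ is evaluated at $z^*$. The split does not depend on $\eta$, and the $o(1)$ is uniform in $S$ and $\eta$.*

**Proof.** *Choice of the split.* On $\mathcal E$, let $g$ be the first node whose Dep set misses at most $2w-2$ elements of $S$. The final node qualifies and no input does, so $g$ is an operation. Let $g',g''$ be its arguments, and let $A,B$ be their Dep sets. Each of $A,B$ misses at least $2w-1$ elements of $S$.

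By (D1), the set $R=S\setminus(A\cup B)$ has at most $2w-2$ elements. Divide it by a fixed rule into $R'$ and $R''$, each of size at most $w-1$. Put
$$P=\bigl(S\cap(A\setminus B)\bigr)\cup R',\qquad Q=\bigl(S\cap(B\setminus A)\bigr)\cup R''.$$
Then $|P|=|S\setminus B|-|R''|\ge w$, and similarly $|Q|\ge w$. Moreover, $S\setminus(P\cup Q)\subseteq A\cap B$.

*Reduction to an integral.* Write $\Psi(z_S)=\prod_x(1+\eta_x\psi(x))$. There are at most $4^kn^\Gamma$ choices of $(g,A,B)$. By (6), it suffices to bound the following integral for each choice and each $G$:

$$\int\Psi(z_S)\,\mathbf 1[z_A\in\mathcal T(g',A,G)]\,\mathbf 1[z_B\in\mathcal T(g'',B,G)]\,\mathbf 1[z\in\mathcal T(g_{\rm fin},[k],G)]\,dz.\tag{9}$$

Here $g_{\rm fin}$ is the final node. Integrating over the positions outside $A\cup B\cup S$ removes the last indicator at the cost of a factor $L$. We extend the remaining integral to all tuples, proper or not.

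Fix $z_{A\cap B}$. Let $\alpha$ and $\alpha'$ be the measures of the sections of $\mathcal T(g',A,G)$ and $\mathcal T(g'',B,G)$ at this tuple. Then

$$\alpha,\alpha'\le L,\qquad\int\alpha\,dz_{A\cap B}\le L,\qquad\int\alpha'\,dz_{A\cap B}\le L.\tag{10}$$

Write $z_P=(I,y_P)$, separating the indices from the columns. Integrating the first indicator over the positions in $A\setminus(B\cup S)$ gives a function $F_I(y_P)$ with
$$0\le F_I\le L,\qquad\sum_I\mathbb EF_I=n^{|R'|}\alpha.$$
Define $F'_{I'}(y_Q)$ from the second indicator in the same way. We must bound $\sum_{I,I'}\mathbb E[F_IF'_{I'}\Psi]$, where $y_P$ and $y_Q$ are independent.

*The correlation bound.* For fixed $I,I'$, the function $\Psi$ depends on $y_P,y_Q$ only through the vectors $u=\chi_P$ and $v=\chi_Q$. We may therefore replace $F_I$ and $F'_{I'}$ by their conditional expectations given $u$ and $v$. The coordinates of $u$ and $v$ are independent, with means at most $p^{|P|}$ and $p^{|Q|}$. By (8), Lemma 2 applies with coefficients $\eta_x\chi_{S\setminus(P\cup Q)}(x)$ and with
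$$\theta=\frac{w}{2|P|}\le\frac12,\qquad\theta'=\frac{w}{2|Q|}\le\frac12.$$
There are $n^{|P|}$ choices of $I$. By concavity and $\alpha\le L$,
$$\sum_I\|F_I\|_{1/(1-\theta)}\le\sum_IL^\theta(\mathbb EF_I)^{1-\theta}\le L^\theta n^{\theta|P|}\bigl(n^{|R'|}\alpha\bigr)^{1-\theta}\le n^{w/2+|R'|}\sqrt{L\alpha}.$$
The size of $P$ has canceled from this bound. Together with the corresponding bound for $Q$, it gives
$$\sum_{I,I'}\mathbb E[F_IF'_{I'}\Psi]\le n^{3w-2}L\sqrt{\alpha\alpha'}.$$
By (10) and the Cauchy–Schwarz inequality, $\int\sqrt{\alpha\alpha'}\,dz_{A\cap B}\le L$. Hence (9) is at most $n^{3w-2}L^3$. Since $4^kL^3=n^{o(1)}$, the lemma follows. $\square$

### 2.4 Upper Bounds on the Needed Data Size

Probabilities now include the choice of the hidden vectors, while $\pi_S$ keeps its conditional meaning. Fix a label $\omega$ and omit it from the notation. For a pattern of size $k$ with values $b$, and for $S\subseteq[k]$, put
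$$N_S=\sum_{x\in X_\omega}\chi_S(x)\,\pi_{[k]\setminus S}(x).$$
In particular $N_{[k]}=N$. For a fixed pattern, every $N_S$ has mean $\nu$.

Given a split $(P,Q)$ of $S$, let
$$\Delta=N_S-N_{S\setminus P}-N_{S\setminus Q}+N_{S\setminus(P\cup Q)},$$
and let $V$ be the sum of the same four terms with positive signs. Expanding $\psi$ gives

$$\sum_{x\in X_\omega}\pi_{[k]\setminus S}(x)\psi(x)=\Delta,\qquad\sum_{x\in X_\omega}\pi_{[k]\setminus S}(x)|\psi(x)|\le V.\tag{11}$$

Finally, put
$$t=(\Gamma+3w)\ln n,\qquad\tau_\ell=(1+\ell)p^\ell t,\qquad\sigma_\ell=\sqrt{\tau_\ell(\nu+\tau_\ell)},\qquad\delta=\max_{i\ge w}\sqrt{(1+i)p^i}.$$
If $\delta\le1$ and $i\ge w$, then $\tau_{\ell+i}\le\delta^2\tau_\ell$, and hence $\sigma_{\ell+i}\le\delta\sigma_\ell$.

**Lemma 5** *Let $m\ge\ln n$, and suppose that $w$ satisfies (8) and $\delta\le1/45$. With high probability, either the selector returns 0, or its pattern satisfies*
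$$|N_S-\nu|\le15\,\sigma_{k-|S|}$$
*for both labels and all $S\subseteq[k]$.*

**Proof.** By (7), we may work on $\mathcal E$. Write $\ell=k-|S|$.

First let $|S|<2w$. For a fixed pattern, $N_S$ is a sum of independent variables in $[0,p^\ell]$. Apply Theorem 1 with $u=(1+\ell)t\ge(k+1)\ln n$. Take a union bound over the index tuples, the sets $S$ and the labels. With high probability, all of them satisfy
$$|N_S-\nu|\le\sqrt{2\nu\tau_\ell}+\tau_\ell\le2\sigma_\ell.$$

Next let $|S|\ge2w$. Given the hidden vectors, consider all vectors $\eta$ of the form
$$\eta_x=\pm\lambda\,\mathbf 1[x\in X_\omega]\,p^{-\ell}\pi_{[k]\setminus S}(x),\qquad\lambda\in\{2^{-1},\dots,2^{-n}\}.$$
Letting the label and the $\ell$ indices outside $S$ vary, we obtain at most $4n^{\ell+1}$ vectors. Apply Lemma 4 and Markov's inequality to each. Except with probability $n^{-1+o(1)}$, all $S$ and all these vectors satisfy
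$$\sum_x\ln(1+\eta_x\psi(x))\le t+\ell\ln n\le(1+\ell)t.$$
In particular, this holds for the indices actually selected. Using (11) and $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we obtain

$$|\Delta|\le\lambda V+\tau_\ell/\lambda\qquad\text{for all }\lambda\in\{2^{-1},\dots,2^{-n}\}.\tag{12}$$

We now use induction on $|S|$. The three proper subsets of $S$ occurring in $\Delta$ each omit at least $w$ further positions. Their deviations from $\nu$ therefore sum to at most $45\delta\sigma_\ell\le\sigma_\ell$. Thus

$$|\Delta-(N_S-\nu)|\le45\delta\sigma_\ell,\qquad V\le4\nu+|N_S-\nu|+\sigma_\ell.\tag{13}$$

Since $\nu\le2^np^\ell\le2^n\tau_\ell$, we have $(2^n+1)^{-1/2}\le\tau_\ell/\sigma_\ell\le1$. So some allowed $\lambda$ lies between $\tau_\ell/(4\sigma_\ell)$ and $\tau_\ell/(2\sigma_\ell)$. It satisfies $4\lambda\nu\le2\sigma_\ell$ and $\tau_\ell/\lambda\le4\sigma_\ell$. By (12) and (13),
$$|N_S-\nu|\le\sigma_\ell+2\sigma_\ell+\tfrac12|N_S-\nu|+\tfrac12\sigma_\ell+4\sigma_\ell.$$
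This gives $|N_S-\nu|\le15\sigma_\ell$. $\square$

**Theorem 3** *There is a constant $K$, depending only on $p$, with the following property. Suppose that Assumption 1 holds, and that a miner satisfies Assumption 2 for size $k$. With high probability, every reported pattern $r$ of size at most $k$ satisfies, for both labels,*
$$|f(r,X_\omega)-c_\omega(r)|\le K\left(\sqrt{\frac{c_\omega(r)\,\gamma\ln n}{m_\omega}}+\frac{\gamma\ln n}{m_\omega}\right).$$

**Proof.** Take $\Lambda=2$; Lemmas 2–5 do not use (2). Choose $w=w(p)$ as in Lemma 5, and put $K=45(1+w)$. The claim is trivial if $m<\ln n$.

Otherwise, for each size up to $k$ and each value vector $b$, form the selector for the property of violating the stated inequality. By Lemma 5, with high probability any pattern it returns has $|N-\nu|\le15(\sqrt{t\nu}+t)$ for both labels. Since $t\le3(1+w)\gamma\ln n$, such a pattern is not a violation. The selector therefore returns 0 with high probability. There are fewer than $2^{k+1}=n^{o(1)}$ selectors, so a union bound completes the proof. $\square$

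Theorem 3 loses a constant factor. The loss can be removed because the smaller sets in Lemma 5 contribute only error terms once $w$ is large. This gives our main result.

**Theorem 4** *There is a constant $K$, depending only on $p$ and $\Lambda$, with the following property. Suppose that Assumption 1 and (2) hold, and that a miner satisfies Assumption 2 for size $\lceil\log_2(2/a_1)\rceil$. If*
$$H\ge\bigl(\gamma+K\ln(2\gamma)\bigr)\ln n,$$
*then with high probability the miner reports no deceptive rule of any size.*

**Proof.** Let $C_0=C_0(\Lambda)\ge15$ be the constant in (15) below. Choose the least $w$ satisfying (8) and $\delta\le1/(3C_0\gamma)$. Then $w=O(\ln2\gamma)$, with a constant depending only on $p$ and $\Lambda$. Take $K$ large enough that $K\ln(2\gamma)>6w+5$ for every $\gamma\ge1$. By (4), a large $K$ also ensures $m\ge\ln n$.

*Large patterns.* Put $k_1=\lceil2\ln(e/a_1)/\ln(1/p)\rceil$ and $u=\lceil a_1m_1\rceil$. The probability that some pattern of size $k_1$ covers $u$ true examples is at most
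$$(2n)^{k_1}(e/a_1)^up^{k_1u}\le\bigl(2np^{u/2}\bigr)^{k_1}.$$
By (4), $u\ge H/\ln\Lambda$, so this is at most $1/n$ if $K$ is large enough. With high probability, therefore, no good rule has size $k_1$ or more. Since $k_1=O(\log(2/a_1))$, Assumption 2 holds for all smaller sizes.

*Small patterns.* There are at most $(2n)^{2w}$ patterns of size less than $2w$. By Lemma 1, with high probability none is deceptive.

*The remaining patterns.* There are $n^{o(1)}$ choices of a size $k$ with $2w\le k<k_1$ and a vector $b$. It suffices to treat one choice. Form the selector for the property of being deceptive. Apply Lemma 4 to $S=[k]$, with $\eta_x=\xi_\omega$ for $x\in X_\omega$. With high probability, either the selector returns 0, or the conclusion of Lemma 5 holds together with
$$\sum_x\ln(1+\eta_x\psi(x))\le t.$$
We show that the second alternative is impossible.

Let $\varphi(s)=s-\ln(1+s)$. If the rule covers $x\in X_\omega$, then $0<\psi(x)<1$, and so $\varphi(\xi_\omega\psi(x))\le\varphi(\xi_\omega)$. If it does not, then $|\psi(x)|\le p^w\le\delta$ and $|\xi_\omega\psi(x)|\le1/2$. In that case $\varphi(\xi_\omega\psi(x))\le\delta\xi_\omega^2|\psi(x)|$. By (11),
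$$t\ge\sum_\omega\bigl(\xi_\omega\Delta^\omega-N^\omega\varphi(\xi_\omega)-\delta\xi_\omega^2V^\omega\bigr).$$
When $a_0=0$, we have $N^0=0$ and omit the term $N^0\varphi(\xi_0)$.

Write $\sigma^\omega=\sqrt{t(\nu^\omega+t)}$. Lemma 5 and (13) give
$$|\Delta^\omega-(N^\omega-\nu^\omega)|\le45\delta\sigma^\omega,\qquad V^\omega\le4\nu^\omega+16\sigma^\omega.$$
Substituting these bounds and using (3), we obtain

$$t\ge H-\delta\sum_\omega\Bigl(45|\xi_\omega|\sigma^\omega+\xi_\omega^2(4\nu^\omega+16\sigma^\omega)\Bigr).\tag{14}$$

It remains to bound the sum. We have $\sigma^\omega\le\nu^\omega+t$ and $2|\xi_\omega|\sigma^\omega\le t+\xi_\omega^2(\nu^\omega+t)$. The sum is therefore $O(t+\sum_\omega\xi_\omega^2\nu^\omega)$, with a constant depending only on $\Lambda$.

From $\nu^0\le N^0+15\sigma^0$ we get $\nu^0\le2N^0+226t\le2\bar am_0+226t$. Since $c_1(r)\le c_0(r)$, we also get $\nu^1\le2\bar am_1+226\Lambda t$. By (4), $\sum_\omega\xi_\omega^2\nu^\omega=O(H+t)$. Hence (14) implies

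$$H\le t+C_0\delta(H+t),\tag{15}$$

where $C_0$ depends only on $\Lambda$. As $C_0\delta\le1/(3\gamma)$, it follows that
$$H\le(1+1/\gamma)\,t=(1+1/\gamma)(\gamma+2+3w)\ln n\le(\gamma+6w+5)\ln n.$$
This contradicts the choice of $K$. $\square$

## 3 Lower Bounds

### 3.1 Deceptive Rules in Random Data

We now show that the leading term of Theorem 4 is correct even when the labels have nothing to do with the vectors. In such a domain every good rule is deceptive.

**Theorem 5** *Let $\varepsilon\in(0,1)$ be a constant, and suppose that (2) holds and*
$$1\le\gamma\le\log_2(1/a_1)=o(\sqrt{\ln n}).$$
*Here $\gamma$ may depend on $n$. Put $k=\lceil\log_2(1/\bar a)\rceil$ and $\beta=\bar a^{1/k}$. Let all entries of the data be independent and equal to 1 with probability $\beta$. If*
$$\varepsilon\ln n\le H\le(1-\varepsilon)(1-a_1)\,\gamma\ln n,$$
*then some miner of size at most $n^\gamma$ and depth $\lceil\log_2k\rceil$ reports a deceptive rule with high probability.*

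Since $\bar a<a_1\le1/2$, we have $k\ge2$ and $1/2\le\beta\le2^{-1/2}$. The domain thus satisfies Assumption 1 with $p=3/4$. It is the uniform domain of [10] whenever $\bar a$ is a power of $1/2$.

**Proof.** Note that $\gamma\le k=o(\sqrt{\ln n})$. Put $n_0=\lfloor n^{\gamma/k}/(k\ln n)\rfloor$, so that $k\ln n_0=(1-o(1))\gamma\ln n$.

A *trial* uses $k$ blocks of $n_0$ variables. It tests every pattern that requires one variable from each block to equal 1, and reports the good ones. Combining the blocks along a balanced tree takes at most $kn_0^k$ operations and depth $\lceil\log_2k\rceil$. We can run $\lfloor\ln n\rfloor$ trials on disjoint variables within size $n^\gamma$. These trials are independent, so it suffices to show that one succeeds with probability at least $1/16-o(1)$.

Define a *planted* distribution as follows. Choose one variable from each block uniformly at random. In each example with label $\omega$, independently make these $k$ variables all 1 with probability $a_\omega$. Otherwise draw them from their original distribution, conditioned on not being all 1. The other variables keep their original distribution.

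A binomial variable with mean greater than 1 reaches its mean with probability at least $1/4$ [7]. By (2) and (4), both $a_1m_1$ and $(1-a_0)m_0$ tend to infinity. Hence the planted pattern is good with probability at least $1/16$. It remains to show that the planted and original distributions have total variation distance $o(1)$.

For $S\subseteq[k]$, let $\rho_S$ be the likelihood ratio of the planted columns in positions $S$ against their original distribution. Let $D_S$ be the corresponding relative entropy. From $D(a\|\bar a)=\int_{\bar a}^a\frac{a-s}{s(1-s)}\,ds$, we get
$$D_{[k]}=\sum_\omega m_\omega D(a_\omega\|\bar a)\le\frac H{1-a_1}\le(1-\varepsilon)\gamma\ln n.$$
The planted columns are exchangeable. By Han's inequality [9], any $|S|$ of them have at least a fraction $|S|/k$ of their total entropy. The original distribution is a product of identical factors, so
$$D_S\le\frac{|S|}kD_{[k]}\le(1-\varepsilon+o(1))\,|S|\ln n_0.$$

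Choose a constant $\theta\in(0,1)$ with $(1+\theta)\Lambda^\theta\le1+\varepsilon/2$. Comparing second derivatives shows that, for $0\le s\le\Lambda$,

$$s^{1+\theta}-1-(1+\theta)(s-1)\le\theta(1+\varepsilon/2)(s\ln s-s+1).\tag{16}$$

The likelihood ratio of a single example is at most $\max\{a_1/\bar a,\,1/(1-\bar a)\}\le\Lambda$, and the same holds for its marginals. Apply (16) to each example under the original distribution, and multiply over the examples. For large $n$ this gives
$$\mathbb E_{\rm pl}\,\rho_S^\theta=\mathbb E\rho_S^{1+\theta}\le e^{\theta(1+\varepsilon/2)D_S}\le n_0^{\theta(1-\varepsilon/3)|S|}.$$

Let $W$ be the likelihood ratio of the whole planted distribution. It is the average of $\rho_{[k]}$ over the $n_0^k$ tuples. Group these tuples by the positions in which they agree with the planted one. Given the planted tuple and its columns, the expectation of $W$ is then at most $\sum_Sn_0^{-|S|}\rho_S$. By concavity and subadditivity of $s^\theta$,
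$$\mathbb EW^{1+\theta}=\mathbb E_{\rm pl}W^\theta\le\sum_Sn_0^{-\theta|S|}\,\mathbb E_{\rm pl}\,\rho_S^\theta\le\bigl(1+n_0^{-\theta\varepsilon/3}\bigr)^k=1+o(1).$$
We have $\mathbb EW=1$. The left side of (16) is nonnegative on $[0,\infty)$ and bounded away from 0 outside any neighborhood of 1. Hence $W\to1$ in probability, and the total variation distance $\mathbb E\max\{1-W,0\}$ tends to 0. $\square$

Taking $\gamma=\log_2(1/a_1)$ shows that deceptive rules exist until $H$ has order $\ln(1/a_1)\ln n$. For constant $\gamma$, Theorems 4 and 5 together give the threshold.

**Corollary 1** *Fix $\varepsilon\in(0,1)$, $p\in[3/4,1)$ and $\Lambda\ge2$. Let $\gamma$ be a sufficiently large constant, and put $T=n^\gamma$. Suppose that (2) holds, $a_1\le2^{-\gamma}$ and $\ln(1/a_1)=o(\sqrt{\ln n})$. Consider domains satisfying Assumption 1, and miners of size at most $T$ satisfying Assumption 2 for size $\lceil\log_2(2/a_1)\rceil$.*

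1. *If $H\ge(1+\varepsilon)\ln T$, then every such miner on every such domain reports no deceptive rule, with high probability.*
2. *If $\ln n\le H\le(1-\varepsilon)\ln T$, then some such miner on some such domain reports one, with high probability.*

**Proof.** Take $\gamma$ so large that $K\ln(2\gamma)\le\varepsilon\gamma$ and $2^{-\gamma}\le\varepsilon/2$. Apply Theorem 4, and Theorem 5 with $\varepsilon/2$. $\square$

### 3.2 The Role of the Assumptions

*Depth.* With $n$ general operations and depth $\lceil\log_2n\rceil$, a miner can gather all the data in one node and report any deceptive rule that exists. By Theorem 5, the conclusion of Theorem 4 fails at this depth when $a_1$ is a small enough constant. For such $a_1$, our depth range is therefore best possible up to a factor of about $\ln\ln n$.

*Noise.* The constant $K$ must depend on $p$. Fix $k\ge2$, let every entry be 0 independently with probability $1/k$, and take $m_1=m_0=k\lfloor\ln n/(2\ln k)\rfloor$. Divide the false examples into $k$ equal blocks and the variables into $k$ nearly equal groups. With high probability, group $i$ contains a variable that is 0 throughout block $i$, for every $i$.

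A miner of linear size and constant depth finds such variables from the false examples alone, and requires them all to be 1. This pattern covers no false example. Since $(1-1/k)^k\ge1/4$, with high probability it covers at least a fifth of the true ones. It is thus deceptive for $(a_1,a_0)=(1/5,0)$, although $H$ has order $(k/\ln k)\ln n$.

*The form of the rules.* Counting operations as tests is not valid for every class of rules. A fixed nonempty parity of variables fits all $m$ labels of a uniform data set with probability $2^{-m}$. Let $k$ be a fixed power of two, and run Wagner's $k$-tree algorithm [22], joining lists by comparing all pairs. This is a computation of size $O(n^2)$ and constant depth. It finds a parity of $k$ variables that fits $(1-o(1))\log_2k\cdot\log_2n$ labels (see [8] for a rigorous analysis of the algorithm). For parities, therefore, the needed data size grows with the length of the rule even when the work has the same order.

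## 4 Conclusion

We have studied how many examples are needed to prevent an algorithm from finding deceptive rules. Our results concern shallow miners with $T=n^\gamma$ operations, domains with independent attribute noise, and classes of comparable sizes. In this setting $H\ge\ln T+O(\ln(2\gamma)\ln n)$ suffices. For $a_1\le2^{-\gamma}$, the bound is tight up to a factor tending to 1 as $\gamma$ grows, and random data attain it. This supports the proposal of [10] to calibrate the data size on random data, and shows that the calibration can use the rules a miner is able to find there.

The bounds are asymptotic, and we have not optimized their constants. They say nothing about algorithms of large depth, such as long runs of local search. It remains open whether the term $O(\ln2\gamma)$ can be replaced by a constant, and whether Theorem 4 extends to $a_1=n^{-\Omega(1)}$.

## References

[1] R. Ahlswede and P. Gács, Spreading of sets in product spaces and hypercontraction of the Markov operator, *Annals of Probability* 4 (1976).

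[2] K. Amano, $k$-subgraph isomorphism on AC$^0$ circuits, *Computational Complexity* 19 (2010).

[3] T. Choudhury, N. Limaye, K. Sreenivasaiah and S. Srinivasan, New and improved concrete lower bounds for orthogonal vectors, arXiv:2607.23799 (2026).

[4] N. Chukhin, Exhaustive search is hard to beat in constant depth for hyperclique and orthogonal vectors, arXiv:2611.06231 (2026).

[5] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, Generalization in adaptive data analysis and holdout reuse, *Proc. NIPS* (2015).

[6] D. Gamarnik, A. Jagannath and A. S. Wein, Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics, *SIAM Journal on Computing* 53 (2024).

[7] S. Greenberg and M. Mohri, Tight lower bound on the probability of a binomial exceeding its expectation, *Statistics & Probability Letters* 86 (2014).

[8] L. Minder and A. Sinclair, The extended $k$-tree algorithm, *Journal of Cryptology* 25 (2012).

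[9] T. S. Han, Nonnegative entropy measures of multivariate symmetric correlations, *Information and Control* 36 (1978).

[10] K. Haraguchi and M. Yagiura, Probabilistic analyses on the number of reliable rules and the needed data size, *RIMS Kôkyûroku* 1477 (2006), 223–231.

[11] K. Haraguchi, M. Yagiura, E. Boros and T. Ibaraki, A randomness based analysis on the data size needed for removing deceptive patterns, *IEICE Transactions on Information and Systems* E91-D (2008).

[12] J. Håstad, Almost optimal lower bounds for small depth circuits, *Proc. STOC* (1986).

[13] A. Kirsch, M. Mitzenmacher, A. Pietracaprina, G. Pucci, E. Upfal and F. Vandin, An efficient rigorous approach for identifying statistically significant frequent itemsets, arXiv:1002.1104 (2010).

[14] E. Ordentlich and M. J. Weinberger, A distribution dependent refinement of Pinsker's inequality, *IEEE Transactions on Information Theory* 51 (2005).

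[15] M. Riondato and F. Vandin, Finding the true frequent itemsets, arXiv:1301.1218 (2013).

[16] B. Rossman, On the constant-depth complexity of $k$-clique, *Proc. STOC* (2008).

[17] B. Rossman, Formulas vs. circuits for small distance connectivity, *Proc. STOC* (2014).

[18] D. Russo and J. Zou, Controlling bias in adaptive data analysis using information theory, *Proc. AISTATS* (2016).

[19] A. Terada, M. Okada-Hatakeyama, K. Tsuda and J. Sese, Statistical significance of combinatorial regulations, *Proceedings of the National Academy of Sciences* 110 (2013).

[20] N. Thapen, Notes on switching lemmas, arXiv:2202.05651 (2022).

[21] S. Wager and G. Walther, Adaptive concentration of regression trees, with application to random forests, arXiv:1503.06388 (2015).

[22] D. Wagner, A generalized birthday problem, *Proc. CRYPTO* (2002).

[23] G. I. Webb, Discovering significant patterns, *Machine Learning* 68 (2007).
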